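\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\lar}{\leftarrow}
\newcommand{\n}{\mathbf{not}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\sel}{\mathcal{T}}
\newcommand{\thk}{\mathit{thick}}
\newcommand{\cost}{\mathit{cost}}
\newcommand{\Share}{\mathit{Share}}
\newcommand{\Rec}{\mathit{Rec}}
\newcommand{\Enc}{\mathit{Enc}}
\newcommand{\Dec}{\mathit{Dec}}
\newcommand{\Sw}{\mathsf{Switch}}
\newcommand{\Circ}{\mathsf{Circuit}}
\newcommand{\Horn}{\mathsf{Horn}}
\newcommand{\Wt}{\mathsf{Weight}}

\title{Monotone constraints with one negation,\\
secret sharing and witness encryption}
\author{Claude}
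\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study secret sharing for monotone abstract constraints. For constraints
defined by Horn programs with weight atoms and no constraint clauses, one-way
functions suffice, by a theorem of Yao. We show that a single polynomial-time
scheme that works for all monotone constraints given by formulas with \emph{one
negation} yields witness encryption for all of NP. Thus, assuming one-way
functions, a general scheme for monotone constraints given by Boolean circuits
exists if and only if witness encryption does. For statistical secrecy, we show
that monotone constraints given by formulas with one negation do not all have
dealers of polynomial circuit size, unless the polynomial hierarchy collapses.
Under the nonuniform nondeterministic exponential time hypothesis, some monotone
constraints on $n$ atoms with polynomial-size circuits need dealers of size
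$2^{\Omega(n)}$, for infinitely many $n$.
\end{abstract}

\section{Introduction}

In this paper, we ask how much of the computational behavior of Horn programs
follows from monotonicity alone. We consider one property of Horn programs, the
existence of secret-sharing schemes, and determine what it takes to extend it to
all monotone constraints that are easy to test.

Marek, Niemel\"a and Truszczy\'nski \cite{mnt08} developed a theory of logic
programs whose atoms are arbitrary upward-closed families of sets. They showed
that bottom-up computations, supported models and stable models carry over to
that setting, and that programs with weight atoms \cite{sns02} are a special
case. Their theory never asks \emph{why} a constraint is monotone. A constraint
written without negation is treated in the same way as one whose definition uses
negation but happens to give an upward-closed family. In both cases a clause is
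a device for obtaining its head from its body.

That reading can be taken literally. Let each input atom be a piece of data, and
let the goal atom be a secret. We would like anyone who holds a set of atoms
from which the goal is derivable to be able to compute the secret, and no one
else. This is \emph{secret sharing} \cite{bl79,sh79,isn87}, and monotone
constraints are known there as \emph{access structures}. Secret sharing is not
discussed in \cite{mnt08}. It is a natural test of the abstract approach,
because it is possible for exactly the monotone constraints. The question is
when it can be done efficiently.

The standard general constructions follow a negation-free definition of the
constraint step by step. Formulas without negation have schemes with perfect
secrecy \cite{bl88}. Yao showed that circuits without negation have schemes with
computational secrecy, if one-way functions exist (see \cite{vin03,be11}). Some
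monotone constraints that are easy to test have no small circuits without
negation \cite{ra85,ta88}, and this happens even at small depth
\cite{co23,cfmsy25}. So these constructions do not cover all such constraints,
although other constructions might.

Obstacles to \emph{all} constructions are known for constraints that are hard to
test. Rudich showed that an efficient perfect scheme for Hamiltonicity implies
$\mathrm{NP}=\mathrm{coNP}$ (see \cite{be11}). Vaikuntanathan and Vasudevan
\cite{vv15} showed that constraints with efficient statistical schemes have
statistical zero-knowledge proofs. Computational schemes for monotone
constraints in NP imply \emph{witness encryption} \cite{ggsw13}, in which a
message is encrypted to an instance of an NP problem and can be read by anyone
who knows a solution. Komargodski, Naor and Yogev \cite{kny17} proved the
converse, assuming one-way functions, and left open whether weaker assumptions
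suffice for constraints decidable in polynomial time. The obstacles just listed
all rest on the difficulty of deciding whether a set satisfies the constraint.
They give nothing when that is easy.

We show that the same obstacles are present for very simple constraints. A
\emph{switch} is a formula ``if $\theta$ then $\varphi_1$ else $\varphi_0$'',
where $\theta$, $\varphi_1$ and $\varphi_0$ contain no negation. It corresponds
to a nonrecursive program with two clauses and one occurrence of $\n$. Our main
result (Theorem~\ref{main}) states that a polynomial-time scheme that takes a
switch as input, and works whenever the switch defines a monotone constraint,
yields witness encryption for NP. This implication uses no further assumptions.
If one-way functions exist, then secret sharing for monotone switches, for
monotone constraints given by circuits, and for Horn programs built of such
constraints and having no constraint clauses, are all equivalent to witness
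encryption (Theorem~\ref{equiv}). This answers the question of \cite{kny17} for
general constructions, which receive a circuit for the constraint and nothing
else.

For statistical secrecy, we also rule out schemes designed separately for each
constraint. Unless the polynomial hierarchy collapses, monotone switches do not
all have dealers of polynomial circuit size (Theorem~\ref{stat}). Under a
stronger hypothesis, the bound becomes $2^{\Omega(n)}$ for some constraints on
$n$ atoms with polynomial-size circuits (Theorem~\ref{expo}). If there is no
optimal propositional proof system and Arthur--Merlin protocols can be
derandomized, a superpolynomial bound holds for a single polynomial-time
decidable sequence of constraints (Theorem~\ref{unif}). These bounds concern the
work of the dealer and not the length of the shares.

All the results come from one construction. With a graph we associate a random
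\emph{lower} set and a random \emph{upper} set of atoms. A coloring of the graph
turns a random upper set into a random lower set contained in it. Thus, if the
graph is colorable, no monotone constraint accepts the lower sets and rejects
the upper ones. We give a switch that always accepts the former and rejects the
latter, and that is monotone whenever the graph is \emph{not} colorable.

\section{Constraints, programs and switches}
\label{basic}

A \emph{constraint} over a finite set $X$ of atoms is a family $C$ of subsets of
$X$. It is \emph{monotone} if $Z\in C$ and $Z\subseteq Z'\subseteq X$ imply
$Z'\in C$. A Boolean formula or circuit $d$ with inputs $X$ defines the
constraint $[d]$ consisting of the sets on which $d$ is true. We call $d$
\emph{positive} if it uses only conjunction, disjunction and constants. We
reserve the word ``monotone'' for the property of $[d]$.

We recall what we need from \cite{mnt08}. A set $M$ of atoms satisfies the
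\emph{constraint atom} $C(X)$ if $M\cap X\in C$. A \emph{weight atom} requires
the total weight of $M\cap X$ to reach a given bound, where the weights are
non-negative integers written in binary. With unit weights and the bound $k$, it
is written $kX$. We write $a$ for $1\{a\}$. A \emph{program} is a finite set of
clauses
\[
A\lar B_1,\ldots,B_m,\n(B_{m+1}),\ldots,\n(B_{m'}),
\]
where $A$ and all $B_i$ are monotone constraint atoms. A clause with an
unsatisfiable head is a \emph{constraint clause}. A program without $\n$ is a
\emph{Horn} program.

For a Horn program $P$, let $h_P(Y)$ be the set of atoms that occur in the heads
of clauses whose bodies hold in $Y$. The \emph{canonical computation} for a
model $M$ of $P$ is the increasing sequence $Y_0=\emptyset$,
$Y_{i+1}=h_P(Y_i)\cap M$. The model $M$ is \emph{derivable} if and only if it is
the union of this sequence. If $P$ has no constraint clauses, it has a largest
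derivable model, which is the union of the sequence $Y_0=\emptyset$,
$Y_{i+1}=h_P(Y_i)$ \cite[Section~6]{mnt08}. A set $M$ is a \emph{stable} model
of a program if it is a derivable model of the Horn program obtained by
evaluating all negated atoms in $M$.

Programs define constraints, too. Given a program $P$, a set $X$ of input atoms
and a goal atom $g$, we write $[P]$ for the family of those $Z\subseteq X$ for
which $P\cup\{a\lar\ \colon a\in Z\}$ has a stable model containing $g$.

\begin{definition}
A \emph{switch} is a formula
$(\theta\wedge\varphi_1)\vee(\neg\theta\wedge\varphi_0)$, where $\theta$,
$\varphi_1$ and $\varphi_0$ are positive formulas. A switch $d$ is
\emph{monotone} if $[d]$ is monotone.
\end{definition}

Viewing positive formulas as constraint atoms, and taking a new atom $g$, we can
write a switch as the program
\[
g\lar\theta,\varphi_1\qquad\qquad g\lar\varphi_0,\n(\theta).
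\]

\begin{example}
Let $\theta=a_1$, $\varphi_1=a_2\vee a_3$ and $\varphi_0=a_2\wedge a_3$. This
switch is equivalent to $2\{a_1,a_2,a_3\}$, and so it is monotone. If we
exchange $\varphi_1$ and $\varphi_0$, the switch accepts $\{a_2\}$ and rejects
$\{a_1,a_2\}$.
\end{example}

By a \emph{language} we mean a set of descriptions $d$, each of which lists a
set $X$ and defines a monotone constraint $[d]$ over $X$. We do not require that
it be easy to recognize the members of a language. We will use four languages:
\begin{itemize}
\item $\Sw$, the monotone switches;
\item $\Circ$, the Boolean circuits that define monotone constraints;
\item $\Horn$, the Horn programs without constraint clauses whose constraint
atoms are given by members of $\Circ$;
\item $\Wt$, the Horn programs without constraint clauses that are built of
weight atoms.
\end{itemize}

\begin{proposition}
\label{unfold}
From $P\in\Horn$ one can compute in polynomial time a member of $\Circ$ that
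defines $[P]$. From $P\in\Wt$ one can compute in polynomial time a positive
circuit that defines $[P]$.
\end{proposition}
\begin{proof}
Let $Q$ be $P$ together with the facts from $Z$. Then $Z\in[P]$ if and only if
$g$ belongs to the largest derivable model of $Q$. If there are $N$ atoms in
all, this model is reached after $N$ applications of $h_Q$. Each atom of
$h_Q(Y)=Z\cup h_P(Y)$ is computed by a disjunction of clause bodies evaluated in
$Y$ and, possibly, an input. We obtain the circuit by composing $N$ such layers.
Each layer is monotone in $Z$ and $Y$. For the second assertion, we use the
theorem of Beimel and Weinreb \cite{bw06} that a weight atom can be converted in
polynomial time into an equivalent positive circuit.
\end{proof}

\section{Secret sharing for monotone constraints}
\label{sharing}

A \emph{sharing} over $X$ is a tuple $\sigma$ that consists of a public string
and of one string, called a \emph{share}, for each atom of $X$. For
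$Z\subseteq X$, we write $\sigma|Z$ for the public string together with the
shares of the atoms in $Z$. Secrets are single bits.

In the next two definitions, $\lambda\geq3$ is a security parameter, which all
algorithms receive in unary. A function is \emph{negligible} if it is
$\lambda^{-\omega(1)}$. Two distributions are
$(p,\nu)$-\emph{indistinguishable} if, for every circuit of size at most $p$,
their acceptance probabilities differ by at most $\nu$. One-way functions are
understood to be secure against polynomial-size circuits.

\begin{definition}
A \emph{scheme} for a language is a pair of probabilistic polynomial-time
algorithms $\Share$ and $\Rec$, where $\Share(d,b)$ returns a sharing over the
atoms of $d$, such that:
\begin{enumerate}
\item For every $d$ in the language, $Z\in[d]$ and $b\in\{0,1\}$, we have
$\Rec(d,Z,\Share(d,b)|Z)=b$ with probability at least $7/8$.
\item For every polynomial $p$ there is a negligible $\nu$ such that, for every
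$d$ in the language with $|d|\leq p(\lambda)$ and every $Z\notin[d]$, the
distributions $\Share(d,0)|Z$ and $\Share(d,1)|Z$ are
$(p(\lambda),\nu(\lambda))$-indistinguishable.
\end{enumerate}
\end{definition}

Nothing is promised for descriptions outside the language. We can still run the
algorithms on them. We stop each algorithm at its time bound, and replace a
missing or malformed output by a default value. We also pad all strings to
lengths that depend only on $\lambda$ and $d$.

\begin{example}
Let $P$ consist of the clauses $g\lar a_1,a_2$ and $g\lar a_3$. To share $b$, we
choose a random bit $z$ and give the shares $z$, $z\oplus b$ and $b$ to $a_1$,
$a_2$ and $a_3$, respectively. The shares of a set $Z$ determine $b$ if $g$ is
derivable from $Z$. Otherwise, their distribution does not depend on $b$.
\end{example}

Yao's theorem states that the language of positive circuits has a scheme if
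one-way functions exist \cite{vin03}. By Proposition~\ref{unfold}, the same
holds for $\Wt$. For the other three languages we need the following notion from
\cite{ggsw13}.

\begin{definition}
A \emph{witness encryption scheme} for an NP problem is a pair of probabilistic
polynomial-time algorithms $\Enc$ and $\Dec$ such that:
\begin{enumerate}
\item If $w$ is a witness for an instance $x$ and $b\in\{0,1\}$, then
$\Dec(x,w,\Enc(x,b))=b$ with probability at least $1-2^{-\lambda}$.
\item For every polynomial $p$ there is a negligible $\nu$ such that, for every
$x$ with $|x|\leq p(\lambda)$ that has no witness, $\Enc(x,0)$ and $\Enc(x,1)$
are $(p(\lambda),\nu(\lambda))$-indistinguishable.
\end{enumerate}
\end{definition}

Every NP problem reduces to graph 4-colorability by a reduction that converts
witnesses into colorings in polynomial time. Thus, witness encryption for
4-colorability gives witness encryption for all of NP. For a 3-CNF formula with
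$m$ clauses, the graph can be taken to have $O(m)$ vertices and edges. It is
enough to add a vertex adjacent to all others in the reduction to
3-colorability \cite{gjs76}.

\section{Constraints determined by systems of tests}
\label{tests}

Let $\K=\mathrm{GF}(2)^2$, whose elements we regard as four colors, and let
$\F=\mathrm{GF}(16)$. We identify the additive group of $\F$ with $\K\times\K$.

\begin{definition}
A \emph{system} $S$ consists of an integer $k\geq1$, a finite set $T$ of
\emph{tests} and, for each $t\in T$, a $\mathrm{GF}(2)$-linear map
$\ell_t\colon\K^k\to\F$ and a set $A_t\subseteq\F$ with $|A_t|\geq2$. A
\emph{solution} of $S$ is a vector $w\in\K^k$ such that $\ell_t(w)\in A_t$ for
every $t\in T$.
\end{definition}

The atoms of $S$ are the elements of $X_S=T\times\F\times\F$. For
$Z\subseteq X_S$ and $t\in T$, we set $Z_t=\{(u,v)\colon(t,u,v)\in Z\}$. For
$r,s\in\K^k$ and $\tau,\rho\in\F^T$, we define the \emph{lower set} $L(r,\tau)$
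and the \emph{upper set} $U(s,\rho)$ by
\begin{align*}
L(r,\tau)_t&=\{(\ell_t(r),\tau_t)\},\\
U(s,\rho)_t&=\{(u,\ \ell_t(s)\,u+\rho_t)\colon u\in\F,\ \ell_t(s)-u\in A_t\}.
\end{align*}
In each test, a lower set has one point, whose first coordinate is $\ell_t(r)$.
An upper set has $|A_t|$ points, which lie on a line with the slope $\ell_t(s)$.
A \emph{random} lower or upper set is obtained by choosing its parameters
uniformly.

\begin{lemma}
\label{couple}
Let $S$ be a system.
\begin{enumerate}
\item If $L(r,\tau)\subseteq U(s,\rho)$, then $s-r$ is a solution of $S$.
\item Let $w$ be a solution of $S$. Given $(s,\rho)$, let
\begin{equation}
\label{shift}
r=s-w\qquad\mbox{and}\qquad\tau_t=\ell_t(s)\,\ell_t(r)+\rho_t\quad(t\in T).
\end{equation}
Then $L(r,\tau)\subseteq U(s,\rho)$, and $(s,\rho)\mapsto(r,\tau)$ is a
permutation of $\K^k\times\F^T$.
\end{enumerate}
\end{lemma}
\begin{proof}
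By the definitions and the linearity of $\ell_t$, we have
$L(r,\tau)\subseteq U(s,\rho)$ if and only if $\ell_t(s-r)\in A_t$ and
$\tau_t=\ell_t(s)\ell_t(r)+\rho_t$ for every $t$. This gives (1) and the
inclusion in (2). The map has the inverse $s=r+w$,
$\rho_t=\tau_t-\ell_t(s)\ell_t(r)$.
\end{proof}

A test $t$ is \emph{thick} in $Z$ if $|Z_t|\geq2$, and \emph{thin} otherwise. We
write $\thk(Z)$ for the set of thick tests. Suppose that
$L(r,\tau)\subseteq Z\subseteq U(s,\rho)$. Then each thin test reveals
$\ell_t(r)$, and each thick test reveals $\ell_t(s)$, since two points determine
a line. We will choose the tests so that one of the two vectors is always
revealed completely.

\begin{definition}
A set $I\subseteq T$ is \emph{determining} if the map
$w\mapsto(\ell_t(w))_{t\in I}$ is injective. A \emph{selector} for $S$ is an
upward-closed family $\sel$ of subsets of $T$ such that $I$ is determining
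whenever $I\in\sel$, and $T\setminus I$ is determining whenever $I\notin\sel$.

The constraint $C(S,\sel)$ consists of the sets $Z\subseteq X_S$ such that
either
\begin{enumerate}
\item $\thk(Z)\notin\sel$ and $Z$ contains a lower set, or
\item $\thk(Z)\in\sel$ and $Z$ is not contained in any upper set.
\end{enumerate}
\end{definition}

\begin{proposition}
\label{key}
Let $\sel$ be a selector for a system $S$. Then $C(S,\sel)$ contains every lower
set and no upper set. It is monotone if and only if $S$ has no solution.
\end{proposition}
\begin{proof}
Let $C=C(S,\sel)$. Since $k\geq1$, the empty set is not determining. Hence
$\emptyset\notin\sel$ and $T\in\sel$. All tests are thin in a lower set and
thick in an upper set, and so the first assertion follows. If $S$ has a
solution, then some lower set is contained in an upper set by
Lemma~\ref{couple}, and $C$ is not monotone.

Conversely, let $Z\subseteq Z'$, $Z\in C$ and $Z'\notin C$. Suppose that
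$\thk(Z)\in\sel$. Since $\thk(Z)\subseteq\thk(Z')$, we have $\thk(Z')\in\sel$.
Then $Z'$ is contained in an upper set, and so is $Z$, which contradicts
$Z\in C$. Thus, $\thk(Z)\notin\sel$, and $Z$ contains a lower set $L$. Since
$L\subseteq Z'$ and $Z'\notin C$, we must have $\thk(Z')\in\sel$. Consequently,
$Z'$ is contained in an upper set $U$. We obtain $L\subseteq U$, and $S$ has a
solution by Lemma~\ref{couple}.
\end{proof}

The selector ensures that each of the two conditions is examined only when it is
easy to decide.

\begin{proposition}
\label{eval}
Let $\sel$ be a selector for $S$. Given $S$, a set $Z\subseteq X_S$ and the
information whether $\thk(Z)\in\sel$, one can decide in polynomial time whether
$Z\in C(S,\sel)$.
\end{proposition}
\begin{proof}
Let $\thk(Z)\notin\sel$. If some $Z_t$ is empty, then $Z$ contains no lower set.
Otherwise, the inclusion $L(r,\tau)\subseteq Z$ prescribes $\ell_t(r)$ for each
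thin test $t$. The thin tests are determining, and so Gaussian elimination
leaves at most one candidate for $r$. It remains to check that every $Z_t$ has a
point with the first coordinate $\ell_t(r)$.

Let $\thk(Z)\in\sel$. We choose two points of $Z_t$ for each thick test $t$. If
two such points have the same first coordinate, no upper set contains $Z$.
Otherwise, the inclusion $Z\subseteq U(s,\rho)$ requires $\ell_t(s)$ to be the
slope of the line through them. This leaves at most one candidate for $s$. We
then try the 16 values of $\rho_t$, separately for each $t\in T$.
\end{proof}

\section{Encoding graph coloring}
\label{graphs}

We will encode 4-colorability in two ways. The first encoding gives a switch,
and the second has a linear number of atoms. Throughout, $G$ is a simple graph
on the vertices $1,\ldots,k$, where $k\geq1$.

The system $S_G$ has a test $(i,j)$ for every ordered pair of vertices,
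including the pairs with $i=j$. We set $\ell_{(i,j)}(w)=(w_i,w_j)$. If $i$ and
$j$ are adjacent, $A_{(i,j)}$ consists of the 12 pairs of distinct colors.
Otherwise, $A_{(i,j)}=\F$. The solutions of $S_G$ are the proper 4-colorings of
$G$.

\begin{theorem}
\label{switch}
From a graph $G$ one can compute in polynomial time a switch $d_G$ over
$X_{S_G}$, of constant depth and size $O(k^6)$, with the following properties.
The constraint $[d_G]$ contains every lower set and no upper set of $S_G$, and
it is monotone if and only if $G$ is not 4-colorable.
\end{theorem}
\begin{proof}
By the \emph{row} $i$ we mean the set of tests $\{(i,j)\colon1\leq j\leq k\}$.
Let $\sel$ consist of the sets of tests that contain a whole row. A row is
determining, since the test $(i,j)$ gives $w_j$. If $I\notin\sel$, then
$T\setminus I$ meets every row. It is then determining, since a test in the row
$i$ gives $w_i$. Thus, $\sel$ is a selector. By Proposition~\ref{key}, it
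suffices to find a switch that defines $C(S_G,\sel)$.

For $I\subseteq T$, let $X_I=I\times\F\times\F$. Let $\mathcal{L}_I$ and
$\mathcal{U}_I$ be the families of the intersections of $X_I$ with lower sets
and with upper sets, respectively. With $I$ ranging over the nonempty sets of at
most three tests, we define
\[
\theta=\bigvee_{i}\ \bigwedge_{j}\ 2X_{\{(i,j)\}},\qquad
\varphi_0=\bigwedge_I\ \bigvee_{Y\in\mathcal{L}_I}\ \bigwedge_{a\in Y}a,\qquad
\varphi_1=\bigvee_I\ \bigwedge_{Y\in\mathcal{U}_I}\
\bigvee_{a\in X_I\setminus Y}a .
\]
Here each cardinality atom $2X_{\{(i,j)\}}$ is written out as a disjunction of
conjunctions of two atoms. A member of $\mathcal{L}_I$ or $\mathcal{U}_I$
depends on at most six colors and three elements of $\F$. Hence these families
have bounded size and are easy to list. The three formulas are positive and have
the required size and depth. Let $d_G$ be the switch built of them.

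A set $Z$ satisfies $\theta$ if and only if $\thk(Z)\in\sel$. It satisfies
$\varphi_0$ if and only if for every $I$ there is a lower set $L$ with
$L_t\subseteq Z_t$ for all $t\in I$. It falsifies $\varphi_1$ if and only if for
every $I$ there is an upper set $U$ with $Z_t\subseteq U_t$ for all $t\in I$. In
particular, a set that contains a lower set satisfies $\varphi_0$, and a subset
of an upper set falsifies $\varphi_1$. We need the converse of the first
statement when $\theta$ is false, and of the second when $\theta$ is true.

Let $Z$ falsify $\theta$ and satisfy $\varphi_0$. In each row $i$ we choose a
thin test $t_i$. By $\varphi_0$, the set $Z_{t_i}$ is nonempty, and so it
consists of a single point $(u,v)$. Let $r_i$ be the first of the two colors
that form $u$. This defines $r\in\K^k$. Let $t=(i,j)$ be any test. For
$I=\{t_i,t_j,t\}$, there is a lower set $L(r',\tau')$ that is contained in $Z$
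on the tests of $I$. The tests $t_i$ and $t_j$ force $r'_i=r_i$ and $r'_j=r_j$.
Thus, $\ell_t(r')=\ell_t(r)$ and $(\ell_t(r),\tau'_t)\in Z_t$. We set
$\tau_t=\tau'_t$. Doing this for each $t$, we obtain $L(r,\tau)\subseteq Z$.

Let $Z$ satisfy $\theta$ and falsify $\varphi_1$. We choose a row $i_0$ all of
whose tests are thick, and set $t_j=(i_0,j)$. Since $\varphi_1$ is false,
$Z_{t_j}$ lies on a line $v=cu+c'$. It has at least two points, and so $c$ is
unique. Let $s_j$ be the second of the two colors that form $c$. This defines
$s\in\K^k$. Let $t=(i,j)$ be any test. For $I=\{t_i,t_j,t\}$, there is an upper
set $U(s',\rho')$ that contains $Z$ on the tests of $I$. The uniqueness of the
slopes in $t_i$ and $t_j$ forces $s'_i=s_i$ and $s'_j=s_j$. Thus,
$\ell_t(s')=\ell_t(s)$, and we set $\rho_t=\rho'_t$. The set $U(s,\rho)_t$
depends only on $\ell_t(s)$ and $\rho_t$. Hence, doing this for each $t$, we
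obtain $Z\subseteq U(s,\rho)$.
\end{proof}

\begin{example}
Let $G$ be the complete graph on five vertices, so that $d_G$ is monotone. Any
three tests of $S_G$ have a common solution. By (\ref{shift}), applied to these
tests only, every upper set satisfies $\varphi_0$. Thus, the literal
$\n(\theta)$ cannot be dropped from the clause $g\lar\varphi_0,\n(\theta)$, even
though the program as a whole defines a monotone constraint.
\end{example}

We turn to the second encoding.

\begin{proposition}
\label{linear}
For every $k$ there is a list of $2k$ tests with the following property. Let $G$
have $k$ vertices and $e$ edges, and let $S'_G$ consist of these tests and of
the tests $(i,j)$ of $S_G$ for the edges $\{i,j\}$, $i<j$. Then the solutions of
$S'_G$ are the proper 4-colorings of $G$. Moreover, $S'_G$ has a selector $\sel$
such that $C(S'_G,\sel)$, which is a constraint on $n=256(2k+e)$ atoms, has a
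circuit of size $n^{O(1)}$.
\end{proposition}
\begin{proof}
We choose $2k$ linear maps $\ell_t\colon\K^k\to\F$ independently and uniformly,
and set $A_t=\F$ for them. These tests do not affect the solutions. For fixed
nonzero $w,w'\in\K^k$ and a fixed $t$, the probability that $\ell_t(w)=0$ or
$\ell_t(w')=0$ is at most $1/8$. The probability that some pair $w,w'$ of
nonzero vectors has this property for all $2k$ maps is thus at most
$16^k\cdot8^{-2k}<1$. We fix maps for which there is no such pair.

It follows that for every set $I$ of tests of $S'_G$, either $I$ or its
complement is determining. Hence the family $\sel$ of all determining sets is a
selector. Membership in $\sel$ is decided by computing a rank, and so the last
assertion follows from Proposition~\ref{eval}.
\end{proof}

\section{Monotone constraints and witness encryption}
\label{we}

To encrypt a bit to a graph $G$, we will share it according to $d_G$ and publish
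the shares of a random upper set. If $G$ is not colorable, these shares hide the
bit. If $G$ is colorable, a coloring selects from them the shares of a random
lower set.

There is one difficulty. When $G$ is colorable, $d_G$ is not monotone, and the
scheme need not reconstruct anything. However, the sender can check by sampling
whether reconstruction from random lower sets works, and needs no coloring to do
so. A failure is evidence that $G$ is colorable, in which case no secrecy is
required.

\begin{theorem}
\label{main}
If $\Sw$ has a scheme, then every problem in NP has a witness encryption scheme.
\end{theorem}
\begin{proof}
Let $(\Share,\Rec)$ be a scheme for $\Sw$. It suffices to treat 4-colorability.
Let $N=32\lambda$ and $d=d_G$. By a \emph{trial} for a bit $b$ we mean the
following experiment. We sample $\sigma$ from $\Share(d,b)$, choose a random
lower set $L$ independently of $\sigma$, and run $\Rec(d,L,\sigma|L)$. The trial
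succeeds if the result is $b$. Let $q_b$ be the probability of success.

The algorithm $\Enc(G,b)$ proceeds as follows.
\begin{enumerate}
\item It performs $N$ independent trials for $b$. If fewer than $3N/4$ of them
succeed, it outputs $b$, marked as unencrypted.
\item Otherwise, with fresh randomness, it outputs $N$ independent \emph{blocks}
$(s,\rho,\sigma|U(s,\rho))$. In each block, $(s,\rho)$ is uniform, and $\sigma$
is an independent sample from $\Share(d,b)$.
\end{enumerate}
The algorithm $\Dec$ receives a proper coloring $w$. If the ciphertext is an
unencrypted bit, it returns that bit. Otherwise, for each block it computes
$(r,\tau)$ by (\ref{shift}) and sets $L=L(r,\tau)$. Since
$L\subseteq U(s,\rho)$, the block contains $\sigma|L$. The algorithm runs
$\Rec(d,L,\sigma|L)$ for each block and returns the majority of the results.
Both algorithms take polynomial time.

We will use Hoeffding's inequality in the following form. In $N$ independent
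trials, the probability that the fraction of successes is at least $q_b+1/8$ is
at most $e^{-N/32}\leq2^{-\lambda}$. The same bound holds for the probability
that it is at most $q_b-1/8$.

Let $w$ be a proper coloring of $G$. Decryption can fail only if Step~2 is
reached. If $q_b\leq5/8$, this happens with probability at most $2^{-\lambda}$.
Suppose that $q_b>5/8$. By Lemma~\ref{couple}, in each block the pair $(r,\tau)$
is uniform and independent of $\sigma$. Hence the $N$ runs of $\Rec$ made by
$\Dec$ are independent trials for $b$. The probability that at most half of them
succeed is at most $2^{-\lambda}$. In both cases, the first condition on witness
encryption holds. We have used no guarantee of the scheme so far.

Now let $p$ be a polynomial, and let $G$ be a graph of size at most $p(\lambda)$
that is not 4-colorable. By Theorem~\ref{switch}, $d\in\Sw$ and all lower sets
belong to $[d]$. Hence $q_0,q_1\geq7/8$, and Step~1 outputs the bit with
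probability at most $2^{-\lambda}$.

The size of $d$ is bounded by a polynomial in $\lambda$, and no upper set
belongs to $[d]$. Thus, there is a negligible $\nu$, which depends only on $p$
and the scheme, such that $\Share(d,0)|U$ and $\Share(d,1)|U$ are
$(p(\lambda),\nu(\lambda))$-indistinguishable for every upper set $U$. We pass
from $N$ blocks for the bit 0 to $N$ blocks for the bit 1 by changing one block
at a time. At each step, the other blocks and the pair $(s,\rho)$ of the current
block have the same distribution before and after the change. Once they are
fixed, only the distribution of $\sigma|U(s,\rho)$ changes. So each step changes
the acceptance probability of a circuit of size $p(\lambda)$ by at most
$\nu(\lambda)$. It follows that such a circuit distinguishes $\Enc(G,0)$ from
$\Enc(G,1)$ with advantage at most $N\nu(\lambda)+2\cdot2^{-\lambda}$, which is
negligible.
\end{proof}

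We can now characterize the existence of schemes for the three remaining
languages. The implication from (4) to (2) below is due to Komargodski, Naor and
Yogev \cite{kny17}. We include a version of their argument that fits our
definitions.

\begin{theorem}
\label{equiv}
If one-way functions exist, the following conditions are equivalent:
\begin{enumerate}
\item $\Horn$ has a scheme.
\item $\Circ$ has a scheme.
\item $\Sw$ has a scheme.
\item Every problem in NP has a witness encryption scheme.
\end{enumerate}
\end{theorem}
\begin{proof}
Condition (2) implies (1) by Proposition~\ref{unfold}. Conversely, a monotone
constraint $C$ over $X$ is defined by the program $\{g\lar C(X)\}$, and so (1)
implies (2). Switches are circuits, and so (2) implies (3). By
Theorem~\ref{main}, (3) implies (4).

Let us assume (4). One-way functions yield a pseudorandom generator
$f\colon\{0,1\}^{\lambda}\to\{0,1\}^{2\lambda}$ \cite{hill99}. Let $d\in\Circ$
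have the set of atoms $X$. To share $b$, we choose a uniform
$z_a\in\{0,1\}^\lambda$ for each $a\in X$, and set $y_a=f(z_a)$. Let $x$ be the
NP statement
\[
\mbox{``there are $Y\in[d]$ and strings $z'_a$, $a\in Y$, with
$f(z'_a)=y_a$ for all $a\in Y$''.}
\]
The public string consists of $x$ and $\Enc(x,b)$, and the share of $a$ is
$z_a$. A set $Z\in[d]$ together with its shares is a witness for $x$. So $b$ is
recovered with probability at least $1-2^{-\lambda}\geq7/8$.

Let $Z\notin[d]$. We replace the strings $y_a$, $a\notin Z$, one at a time, by
uniform strings. The rest of $\sigma|Z$ can be generated without their seeds,
and so this change is indistinguishable. After the change, with probability at
least $1-|X|2^{-\lambda}$, none of these strings is in the range of $f$. In that
case any witness has $Y\subseteq Z$. Since $[d]$ is monotone, $x$ then has no
witness. Hence the encryptions of 0 and 1 are indistinguishable, for every such
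$x$ and every fixed value of the shares of $Z$. This proves (2).
\end{proof}

Two consequences indicate how much a scheme for switches would provide.

\begin{corollary}
Assume that one-way functions exist and that $\Sw$ has a scheme. Then:
\begin{enumerate}
\item Public-key encryption exists.
\item Let us consider all programs $P$ whose constraint atoms are given by
members of $\Circ$ and for which $[P]$ is monotone, with negation and constraint
clauses allowed. This language has a scheme, provided that $\Rec$ is also given
a stable model showing that $Z\in[P]$.
\end{enumerate}
\end{corollary}
\begin{proof}
Witness encryption for NP and one-way functions yield public-key encryption
\cite{ggsw13}, which gives (1). For (2), we note that the canonical computation
verifies a stable model in polynomial time. Thus, we can repeat the last
construction with the witness extended by a stable model showing that $Y\in[P]$.
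\end{proof}

\section{Dealers with statistical secrecy}
\label{dealers}

In this section, secrecy must hold against unbounded adversaries. On the other
hand, the dealer may depend on the constraint in an arbitrary way, and
reconstruction may take any amount of time.

\begin{definition}
A \emph{dealer} over $X$ is a Boolean circuit $D$ that maps a bit $b$ and
uniform random bits to a sharing $D(b)$ over $X$. Its size counts its inputs,
outputs and gates of fan-in at most two. For $Z\subseteq X$, let $\Delta_D(Z)$
be the total variation distance between $D(0)|Z$ and $D(1)|Z$. The dealer
\emph{realizes} a constraint $C$ if $\Delta_D(Z)\geq9/10$ for $Z\in C$, and
$\Delta_D(Z)\leq1/10$ for $Z\notin C$. We write $\cost(C)$ for the least size of
a dealer that realizes $C$.
\end{definition}

The cost of a constraint defined by a positive formula is polynomial in the size
of the formula and the number of atoms \cite{bl88}. In particular, every
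monotone constraint on $n$ atoms has cost $2^{O(n)}$.

We use the following known facts about the class $\mathrm{prAM}$ of promise
problems with Arthur--Merlin protocols.
\begin{enumerate}
\item[(F1)] Let $0<\gamma<\eta^2<1$, with $\eta>0$, be constants. Given two
sampling circuits, consider the problem whose positive instances have distance
at least $\eta$, and whose negative instances have distance at most $\gamma$.
This problem has a statistical zero-knowledge proof \cite{sv03}. Hence both the
problem and its complement are in $\mathrm{prAM}$ \cite{fo87,ah91}.
\item[(F2)] The class $\mathrm{prAM}$ does not change if Merlin may send an
additional first message \cite{bm88}. By error reduction and fixing Arthur's
coins, its problems have nondeterministic circuits of polynomial size.
\item[(F3)] If $\mathrm{coNP}\subseteq\mathrm{AM}$, the polynomial hierarchy
collapses to its second level \cite{bhz87}.
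\end{enumerate}

The next lemma shows that a dealer for $C(S,\sel)$ is a certificate that $S$ has
no solution. The verifier does not have to check that the dealer realizes the
constraint.

\begin{lemma}
\label{cert}
There is a promise problem $\Pi\in\mathrm{prAM}$, whose instances are pairs
$(S,D)$ of a system and a dealer over $X_S$, such that:
\begin{enumerate}
\item If $D$ realizes $C(S,\sel)$ for some selector $\sel$, then $(S,D)$ is a
positive instance.
\item If $S$ has a solution, then $(S,D)$ is a negative instance for every $D$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\alpha$ and $\beta$ be the expected values of $\Delta_D$ on a random lower
set and on a random upper set, respectively. Then $\alpha$ is the distance
between the two distributions
\[
(r,\ \tau,\ D(b)|L(r,\tau)),\qquad b=0,1,
\]
where $(r,\tau)$ is uniform. Circuits that sample them exactly can be computed
from $(S,D)$ in polynomial time. The same holds for $\beta$, with upper sets in
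place of lower ones.

We declare an instance positive if $\alpha\geq9/10$ and $\beta\leq1/10$, and
negative if $\alpha\leq\beta$. By (F1), one protocol accepts when
$\alpha\geq9/10$ and rejects when $\alpha\leq1/2$. Another accepts when
$\beta\leq1/10$ and rejects when $\beta\geq1/2$. We reduce their errors, run
them in parallel, and accept if both accept. In a negative instance,
$\alpha\leq1/2$ or $\beta\geq1/2$. Hence $\Pi\in\mathrm{prAM}$.

Assertion (1) follows from Proposition~\ref{key}. For (2), we note that if
$Z\subseteq Z'$, then $\sigma|Z$ is a function of $\sigma|Z'$. Hence
$\Delta_D(Z)\leq\Delta_D(Z')$ for every dealer $D$. If $S$ has a solution,
Lemma~\ref{couple} matches the parameters of the upper sets bijectively with
those of lower sets contained in them. Averaging over this matching gives
$\alpha\leq\beta$.
\end{proof}

\begin{theorem}
\label{stat}
If there is a polynomial $p$ such that $\cost([d])\leq p(|d|)$ for every
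monotone switch $d$, then $\mathrm{coNP}\subseteq\mathrm{AM}$ and the polynomial
hierarchy collapses.
\end{theorem}
\begin{proof}
Given a graph $G$, Merlin sends a dealer $D$ of size at most $p(|d_G|)$, and the
parties run the protocol for $\Pi$ on $(S_G,D)$. If $G$ is not 4-colorable, then
$d_G$ is monotone. By the proof of Theorem~\ref{switch}, $[d_G]$ has the form
$C(S_G,\sel)$. So Merlin can produce a positive instance. If $G$ is 4-colorable,
every choice of $D$ gives a negative instance. The assertion follows from (F2)
and (F3).
\end{proof}

For the next result we use the following hypothesis.
\begin{enumerate}
\item[(H)] There is $\delta>0$ such that, for infinitely many $m$, no
nondeterministic circuit of size $2^{\delta m}$ recognizes the unsatisfiable
formulas among the 3-CNF formulas with at most $m$ clauses.
\end{enumerate}
This is the nonuniform form of the nondeterministic exponential time hypothesis
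(cf.\ \cite{cgimps16}). By the sparsification lemma \cite{ipz01}, it can be
stated in terms of the number of clauses.

\begin{theorem}
\label{expo}
Assume (H). There are $\varepsilon>0$ and a polynomial $p$ such that, for
infinitely many $n$, some monotone constraint on $n$ atoms has a circuit of size
at most $p(n)$ and has cost greater than $2^{\varepsilon n}$.
\end{theorem}
\begin{proof}
Let $\psi$ be a 3-CNF formula with at most $m$ clauses. We reduce it to a graph
$G$ with exactly $cm$ vertices and at most $cm$ edges, where $c$ is a constant,
adding isolated vertices if needed. Let $C_\psi=C(S'_G,\sel)$ be the constraint
from Proposition~\ref{linear}. Its number of atoms $n$ lies between $512cm$ and
$768cm$, and it has a circuit of size $p(n)$ for a fixed polynomial $p$. If
$\psi$ is unsatisfiable, $C_\psi$ is monotone by Proposition~\ref{key}.

Suppose that for some $m$ we have $\cost(C_\psi)\leq2^{\varepsilon n}$ for all
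unsatisfiable $\psi$ with at most $m$ clauses. We describe a nondeterministic
circuit. The $2cm$ additional tests depend only on $m$, and we build them into
the circuit. Given $\psi$, the circuit computes $S'_G$, guesses a dealer $D$ of
size at most $2^{768c\varepsilon m}$, and applies to $(S'_G,D)$ the
nondeterministic circuit for $\Pi$ provided by (F2). By Lemma~\ref{cert}, it
accepts exactly the unsatisfiable formulas. Its size is at most
$(m+2^{768c\varepsilon m})^{c'}$, where the constant $c'$ does not depend on
$\varepsilon$.

For $\varepsilon=\delta/(1536cc')$ and large $m$, this size is less than
$2^{\delta m}$. By (H), the supposition fails for infinitely many $m$, and the
assertion follows.
\end{proof}

The bound is optimal up to the value of $\varepsilon$, since every monotone
constraint has cost $2^{O(n)}$.

The constraints in the last two theorems have small circuits, but need not be
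decidable by a single algorithm. We conclude with a uniform version. A
\emph{proof system} is a polynomial-time function $Q$ from strings onto the set
of unsatisfiable 3-CNF formulas. A system $Q'$ \emph{simulates} $Q$ if for every
$\pi$ there is $\pi'$, of length polynomial in $|\pi|$, with $Q'(\pi')=Q(\pi)$.
A system is \emph{optimal} if it simulates all others. The question whether one
exists goes back to \cite{kp89}, and the answer is conjectured to be negative.
We also assume that $\mathrm{prAM}=\mathrm{prNP}$, which follows from standard
conjectures on nondeterministic circuit size \cite{mv05}.

\begin{theorem}
\label{unif}
Assume that there is no optimal proof system and that
$\mathrm{prAM}=\mathrm{prNP}$. Then there are monotone constraints $C_n$ over
$\{1,\ldots,n\}$ such that $Z\in C_n$ is decidable in time polynomial in $n$,
and $\cost(C_n)$ is not bounded by any polynomial.
\end{theorem}
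\begin{proof}
Let $G(\psi)$ denote the graph to which a formula $\psi$ is reduced. By the
second assumption, $\Pi$ has a deterministic polynomial-time verifier. We define
a proof system $Q^*$. A proof for $\psi$ is either its truth table, or a dealer
$D$ together with a witness that the verifier accepts for $(S_{G(\psi)},D)$.
Malformed proofs are mapped to a fixed unsatisfiable formula. By
Lemma~\ref{cert}, only unsatisfiable formulas have proofs. By the first
assumption, there is a proof system $Q$ that $Q^*$ does not simulate.

For a string $\pi$, let $d(\pi)=d_{G(Q(\pi))}$. This is a monotone switch. Let
$R$ be an increasing polynomial with integer coefficients such that $d(\pi)$ has
at most $R(|\pi|)$ atoms. For $n=2m+R(m)$, we split the $n$ atoms into $m$
ordered pairs and $R(m)$ remaining atoms. We decide whether $Z\in C_n$ as
follows.
\begin{enumerate}
\item If $Z$ is disjoint from some pair, we reject.
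\item Otherwise, if $Z$ contains some pair, we accept.
\item Otherwise, $Z$ picks one atom from each pair, and so it spells a string
$\pi\in\{0,1\}^m$. We identify the atoms of $d(\pi)$ with an initial segment of
the remaining atoms, and accept if $Z$ satisfies $d(\pi)$.
\end{enumerate}
For all other $n$, we set $C_n=\emptyset$. The procedure takes polynomial time.

Let $Z\in C_n$ and $Z\subseteq Z'$. Then $Z'$ meets every pair. If it contains a
pair, it is accepted. Otherwise, $Z$ and $Z'$ spell the same string $\pi$, and
$Z'$ is accepted because $d(\pi)$ is monotone. Thus, $C_n$ is monotone.

Suppose that $\cost(C_n)$ is polynomially bounded, and let $\pi$ have length
$m$. We take a smallest dealer for $C_{2m+R(m)}$. We add to its public string
the shares of the $m$ atoms that spell $\pi$, keep the shares of the atoms of
$d(\pi)$, and discard all other shares. The resulting dealer realizes
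$[d(\pi)]$, and its size is polynomial in $m$. By Lemma~\ref{cert}, it yields a
$Q^*$-proof for $Q(\pi)$ of length polynomial in $m$. Hence $Q^*$ simulates $Q$,
a contradiction.
\end{proof}

\section{Discussion}

The semantic theory of \cite{mnt08} treats all monotone constraints alike. Our
results exhibit a property of Horn programs that depends on how their
constraints are presented. With weight atoms, one-way functions suffice for
secret sharing. With monotone constraints given by circuits, a general scheme
requires witness encryption. The change occurs at the first negation. Positive
formulas have efficient schemes with perfect secrecy. A scheme for monotone
switches, together with one-way functions, would already handle all monotone
constraints in NP, with witnesses supplied at reconstruction.

Several ingredients of our proofs come from earlier work. Using the shares of a
set as a ciphertext is the way witness encryption is obtained from secret
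sharing for NP-complete constraints \cite{ggsw13,kny17}. Using a dealer as a
certificate goes back to Rudich (see \cite{be11}), and the connection with
statistical zero knowledge appears in \cite{vv15}. The lower and upper sets are
modeled on the monotone encodings of constraint satisfaction problems used for
circuit lower bounds \cite{gkrs19}. Related encodings have been used to derive
monotone lower bounds from nondeterministic hardness assumptions \cite{ckms24},
and to prove that learning monotone circuits is hard \cite{cdgs26}. Hiding a
value in a line, so that two points reveal it and one does not, is Shamir's idea
\cite{sh79}. The case distinction made by the selector resembles the one in
slice functions \cite{be82}. The new step is to combine the last three devices so
that the constraint is always easy to evaluate, and the hard problem is moved
into the question whether it is monotone.

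Our lower bounds are conditional, and they concern the circuit size of the
dealer. They are incomparable with the unconditional bounds on the length of
shares \cite{cs97}, and with the counting argument of \cite{ls20}, which does
not give constraints that are easy to test.

Some questions remain. Theorem~\ref{main} runs the scheme on descriptions that
may fail to be monotone. It therefore does not cover computational schemes that
demand a proof of monotonicity, or that are designed for one particular
constraint, such as perfect matching. We also do not know whether a bound like
that of Theorem~\ref{stat} holds for positive circuits, and so for Horn programs
with weight atoms. Their monotonicity is evident from the syntax, and a
different method seems to be needed for them.

\end{document}
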